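\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bi}{B_{\mathrm{int}}}
\newcommand{\Bo}{B_{\mathrm{one}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sum}{\mathsf{Sum}}

\title{\bf Distributed inference for the tail risk of shared losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A catastrophe hits many institutions at once, and each records only its own share of the loss. We determine, up to powers of $\log N$, how many bits $m$ machines must send for the tail of the total loss to be analysed as accurately as if all $N$ totals were observed. Events are independent, shares are nonnegative, and the cost is taken in the worst case over the dependence between shares. The total has extreme value index $\gamma<1$ and satisfies the usual second order and bias conditions. The number $K$ of upper order statistics and the ratio $N/K$ grow polynomially, and $m$ at most polynomially. We construct protocols that reproduce the oracle tail quantile process, and hence the standard estimators of the index, high quantiles and the endpoint. With fewer bits, $\gamma$ cannot be estimated at the oracle rate even when the tail is exactly generalized Pareto. The cost changes form at $\gamma=1/2$, $0$ and $-1/2$. Given the orders of magnitude of the threshold and the scale, one round is as cheap as interaction when $\gamma\ge1/2$. For every $\gamma<1/2$ it can be more expensive by a power of $N$.
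\end{abstract}

\section{Introduction}

A supervisor who wants to know how large the losses of a whole market can become faces two difficulties. The relevant events are rare, so the answer has to be extrapolated by extreme value methods. In addition, the records are spread over institutions that do not pool them.

\citet{CLZ21} study whether the second difficulty costs any accuracy. In their model the observations are divided among $m$ independent machines. By approximating all local tail empirical and tail quantile processes jointly, they obtain the \emph{oracle property} for averages of many peaks-over-threshold estimators: if $m$ does not grow too fast, the average is asymptotically equivalent to the estimator computed from the pooled sample. Related results are given by \citet{CLZ22} for the Hill estimator, by \citet{DPS21} for optimally weighted pooling, and by \citet{GPZC26} for tail index regression.

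In these works an extreme observation can be seen on the machine that stores it. The events of most concern to a supervisor are different. A storm produces claims at every insurer, and the total can be extreme although no single share is unusual. The marginal laws of the shares do not determine the high quantiles of the total \citep[see, e.g.,][]{YSC19}, so combining marginal estimates cannot succeed. The machines have to say something about individual events. Reporting everything takes $mN$ numbers for $N$ events, whereas the oracle uses only the $K$ largest totals. How much communication does the oracle property require?

We answer this question for nonnegative, arbitrarily dependent shares and every extreme value index $\gamma<1$, that is, for losses whose index guarantees a finite mean. Put $d=N/K$. Under conditions (A1) and (A2) below, and up to powers of $\log N$, the total number of bits needed in the worst case is $\Bi$ if the machines may receive feedback. It is $\Bo$ if they report once, knowing the orders of magnitude of the threshold and the scale. These quantities are
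\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
 & \Bi & \Bo\\ \hline
1/2\le\gamma<1 & K(m\wedge d^{\gamma})^{1/\gamma-1} & K(m\wedge d^{\gamma})^{1/\gamma-1}\\
0<\gamma<1/2 & K(m\wedge d^{\gamma})^{1/\gamma-1} & K(m\wedge d^{\gamma})\{(m\sqrt K)\wedge d^{\gamma}\}^{1/\gamma-2}\\
\gamma=0 & Nd^{-1/m} & N\\
-1/2\le\gamma<0 & N & N(m\wedge d^{-2\gamma})\\
\gamma<-1/2 & N(m\wedge d^{-2\gamma})^{1+1/(2\gamma)} & N(m\wedge d^{-2\gamma})
\end{array}
\end{equation}
Theorem~\ref{upper} shows that these budgets suffice to reproduce the whole oracle tail quantile process. Theorem~\ref{lower} shows that smaller budgets do not suffice to estimate $\gamma$ at the oracle rate.

Heavy tails are thus the cheap case. Once $N/K$ is large enough, their cost depends on $K$ and $m$ but not on the size of the dataset. For exponential tails the cost is $N^{1-1/m}K^{1/m}$, so $m$ acts as a dimension. For bounded losses, about one bit per event is unavoidable, and a single round cannot essentially improve on sending all the data unless $m>d^{-2\gamma}$.

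The closest earlier results concern the $p$th moment of a sum of nonnegative vectors held by $m$ servers. For relative error $\varepsilon$, and up to logarithms, \citet{WZ12} prove a lower bound of $m^{p-1}\varepsilon^{-2}$ bits. For $p\ge2$, \citet{EKMWZ24} attain this bound in two rounds and show that one round needs $m^{p-1}\varepsilon^{-p}$ bits; see \citet{WXZ26} for recent work. These exponents appear in the first two rows of \eqref{table}, with $p=1/\gamma$ and $\varepsilon=K^{-1/2}$, and our lower bounds for $\gamma>0$ adapt the ideas of those papers. However, a moment of known order does not give quantiles or an unknown index, and hardness for arbitrary vectors does not give hardness for a sample from a fixed law in a domain of attraction. We know of no earlier counterpart of the bounds for $\gamma<0$, and of no earlier oracle result for the tail of a shared loss.

The main challenge in the upper bound is that the centre cannot, in general, afford to learn even the $K$ largest totals with the precision of the oracle estimator. We compute most of them roughly and a few accurately, and remove the bias by multilevel randomization \citep{Giles08,RG15}. The main challenge in the lower bound is to hide a change of the index while the total keeps a prescribed law. For $\gamma<-1/2$ this requires a lemma, proved by a local limit argument, which says that short transcripts cannot detect that many independent shares have been forced to add up to an exact value.

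Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, Section~\ref{sec:app} applies them to specific estimators, and Section~\ref{sec:disc} discusses their scope. The longer proofs are in the appendices.

All limits are taken as $N\to\infty$. We write $x\asymp y$ if $x/y$ and $y/x$ are bounded, and $x\preceq y$ if eventually $x\le y\log^cN$ for a constant $c$ depending only on $\gamma$. The integer part of $x$ is $[x]$, and $x_+=x\vee0$.

\section{Shared Losses and the Oracle Property}\label{sec:model}

Let $(X_i^{(1)},\dots,X_i^{(m)})$, $i=1,\dots,N$, be i.i.d.\ vectors in $[0,\infty)^m$. Machine $j$ holds the shares $X_1^{(j)},\dots,X_N^{(j)}$. The total $X_i=\sum_jX_i^{(j)}$ has a fixed distribution function $F$. We call the conditional law of the shares given the total the \emph{sharing rule}. It is unknown and unrestricted, and it may change with $N$.

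Let $U=\{1/(1-F)\}^{\leftarrow}$. The second order condition with parameters $\gamma$ and $\rho$ asks for functions $a(\cdot)>0$ and $A(\cdot)\to0$, the latter of constant sign, such that
\[
\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\right\}
=\int_1^xy^{\gamma-1}\int_1^yz^{\rho-1}\dd z\dd y,\qquad x>0.
\]
We also admit exactly generalized Pareto tails, with $A=0$. Our assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item $F$ satisfies the second order condition with $\gamma<1$ and $\rho<0$, and $\sqrt KA(N/K)=O(1)$.
\item For some $c_*>0$, $N^{c_*}\le K\le N^{1-c_*}$ and $2\le m\le N^{1/c_*}$.
\end{enumerate}

Write $G(y)=(1+\gamma y)^{-1/\gamma}$, $g=-G'$ and $q(s)=(s^{-\gamma}-1)/\gamma$, with the usual limits at $\gamma=0$. Let $u$ and $a$ be the versions of $U(d)$ and $a(d)$ from \citet[Corollary 2.3.7]{dHF06}. The oracle tail empirical and tail quantile processes are
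\[
Y_N(y)=\frac1K\sum_{i=1}^N\one\{X_i>u+ay\},\qquad Q_N(s)=\frac{X_{N-[Ks],N}-u}{a},
\]
where $X_{1,N}\le\dots\le X_{N,N}$ are the ordered totals. Put $\bar\gamma=(\gamma+1/2)_+$. We use the following known consequences of (A1) and (A2). The first is contained in \citet[Section 2.3 and Appendix B]{dHF06}. The other two follow from the weighted approximations of \citet{DHL06} and \citet{Drees98}.
\begin{enumerate}[label=(F\arabic*)]
\item We have $a\asymp d^\gamma$. If $\gamma>0$, then $1-F(x)\asymp x^{-1/\gamma}$ and $u\asymp d^\gamma$. If $\gamma=0$, then $U(t)=c\log t+O(1)$ for some $c>0$. If $\gamma<0$, the endpoint $x^*$ is finite, $1-F(x^*-x)\asymp x^{-1/\gamma}$ as $x\downarrow0$, and $x^*-u\asymp a$.
\item For all $v,s_0>0$,
\[
\sup_{0<G(y)\le s_0}G(y)^{v-1/2}\sqrt K\,|Y_N(y)-G(y)|=O_P(1).
\]
The process $\sqrt K(Y_N-G)$ is asymptotically equicontinuous on compact subsets of $\{1+\gamma y>0\}$.
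\item For all $v>0$, $\sup_{1/K\le s\le1}s^{\bar\gamma+v}\sqrt K|Q_N(s)-q(s)|=O_P(1)$. Uniformly on compact subsets of $(0,1]$,
\[
Q_N(s)-q(s)=s^{-\gamma-1}\{Y_N(q(s))-s\}+o_P(K^{-1/2}).
\]
\end{enumerate}

A \emph{protocol} consists of at most $N^{O(1)}$ turns. In each turn the centre names a machine, which sends one bit or stays silent. Both decisions may depend on a public random variable $\Omega$ and on all earlier turns. The machine may also use its own data and private randomness. In a \emph{one-round} protocol, the order of the turns is fixed in advance and no machine uses the actions of another. The cost is the number of bits sent by all machines together. A protocol with \emph{budget} $B$ is halted when $B$ bits have been sent. The transcript, that is, the record of all actions, is denoted by $\Pi$.

A sequence of protocols has the \emph{oracle property at $F$} if the centre computes from $(\Pi,\Omega)$ a function $\widehat x$ such that, for every sequence of sharing rules and every $v>0$,
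\begin{equation}\label{oracle}
\sup_{1/K\le s\le1}s^{\bar\gamma+v}\,\sqrt K\,\frac{|\widehat x(s)-X_{N-[Ks],N}|}{a}=o_P(1).
\end{equation}

\begin{remark}
As in \citet{CLZ21}, the difference from the oracle must be negligible compared with the oracle's own error. For $\gamma\ge-1/2$ the weight in \eqref{oracle} is the usual one. For $\gamma<-1/2$ it is weaker near $s=0$, but it suffices for the applications in Section~\ref{sec:app}.
\end{remark}

\section{Distributed Tail Empirical and Quantile Processes}\label{sec:upper}

\begin{theorem}\label{upper}
Assume (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item There is a protocol, depending only on $N$, $K$ and $m$, that has the oracle property at $F$. For every sequence of sharing rules it sends $\preceq\Bi$ bits with probability tending to one.
\item Suppose that numbers $u_*\asymp u$ and $a_*\asymp a$ are given. There is a one-round protocol, depending only on $N$, $K$, $m$, $u_*$ and $a_*$, that has the oracle property at $F$. For every sequence of sharing rules it sends $\preceq\Bo$ bits with probability tending to one.
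\end{enumerate}
\end{theorem}

\begin{remark}
Take $\gamma=1/3$, $K=N^{1/2}$ and $m\le N^{1/6}$. The data consist of $mN$ numbers, while $\Bo=mN^{2/3}$ and $\Bi=m^2N^{1/2}$. For a uniform tail, where $\gamma=-1$, and $m\le d^2$, we have $\Bo=mN$ and $\Bi=\sqrt m\,N$.
\end{remark}

Both protocols are built from the following procedure, which approximates one total.

\begin{prop}\label{sum}
Let $0<\Delta\le\tau$. There is a one-round procedure $\Sum(\tau,\Delta)$ which, for any nonnegative shares with total $x$, returns $\widetilde x$ such that
\[
P(|\widetilde x-x\wedge\tau|>\Delta)\le2N^{-3}.
\]
Each machine is silent or sends one message of $O\{\log(N\tau/\Delta)\}$ bits. The expected number of messages is at most
\begin{equation}\label{cost}
1000\log N\cdot\min\left\{m,\frac{x(\tau\wedge mx)}{\Delta^2}\right\}\one\left\{x>\frac{\Delta}{2m}\right\}.
\end{equation}
\end{prop}

We now describe the one-round protocol. Put
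\[
\tau=u_*\log N,\qquad\Delta=a_*/\log N,\qquad w=\Delta\log^{3/4}N,\qquad L=\lceil\log_4K\rceil.
\]
For $0\le\ell\le L$, let $\widetilde X_{i,\ell}$ be the output of $\Sum(\tau,2^{-\ell}\Delta)$ for event $i$. For $1\le\ell\le L$, let $\xi_{i,\ell}$ be independent public Bernoulli variables with mean $4^{-\ell}$. The messages for $\widetilde X_{i,0}$ are always sent. Those for $\widetilde X_{i,\ell-1}$ and $\widetilde X_{i,\ell}$ are sent when $\xi_{i,\ell}=1$.

For $x$ on the grid $w\mathbb Z$, define the ramp $\phi_x(t)=1\wedge\{(t-x)_+/w\}$. The centre computes
\[
\widehat R(x)=\frac1K\sum_{i=1}^N\Big[\phi_x(\widetilde X_{i,0})+\sum_{\ell=1}^L4^\ell\xi_{i,\ell}\{\phi_x(\widetilde X_{i,\ell})-\phi_x(\widetilde X_{i,\ell-1})\}\Big].
\]
This estimates $R(x)=K^{-1}\sum_i\phi_x(X_i)$, which is the average of $Y_N\{(t-u)/a\}$ over $t\in[x,x+w]$.

\begin{prop}\label{ramp}
Assume (A1) and (A2). Uniformly over grid points in $[u+aq(3/2),\tau-w]$,
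\[
\sqrt K\,|\widehat R(x)-R(x)|=O_P(\log^{-1/4}N).
\]
\end{prop}

The smoothing in $R$ causes a bias that may far exceed $K^{-1/2}$. We remove it with a fitted generalized Pareto tail. For $\vartheta=(\gamma',u',a')$, let
\[
G_\vartheta(x)=\{1+\gamma'(x-u')/a'\}^{-1/\gamma'},\qquad R_\vartheta(x)=\frac1w\int_x^{x+w}G_\vartheta(t)\dd t,
\]
and let $q_\vartheta$ be the inverse of $G_\vartheta$. Let $x_1,x_2,x_3$ be the grid points nearest to the $K$th, $[K/2]$th and $[K/4]$th largest of the $\widetilde X_{i,0}$. The equations $G_\vartheta(x_k)=2^{1-k}$, $k=1,2,3$, are solved by the formulas of \citet{Pickands75}; call the solution $\widetilde\vartheta$. Let $\widehat\vartheta$ be the solution of
\[
R_\vartheta(x_k)=\widehat R(x_k),\qquad k=1,2,3,
\]
nearest to $\widetilde\vartheta$, with $u'$ and $a'$ measured in units of $x_2-x_1$. Finally, let $z_s$ be the grid point nearest to $q_{\widehat\vartheta}(s)$, put $\epsilon_N=1/\log\log N$, and set
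\begin{equation}\label{xhat}
\widehat x(s)=q_{\widehat\vartheta}(s)-q_{\widehat\vartheta}'(s)\{\widehat R(z_s)-R_{\widehat\vartheta}(z_s)\}\one\{s\ge\epsilon_N\}.
\end{equation}
The output is arbitrary if one of these objects fails to exist.

The interactive protocol first applies $\Sum$ with increasing accuracy and discards each event as soon as it is seen not to be extreme. This leaves at most $4K$ events and also yields $u_*$ and $a_*$. The one-round protocol is then run on the remaining events. Details are in Appendix~\ref{app:upper}.

\section{Lower Bounds}\label{sec:lower}

Let $F_\gamma$ be the law with an atom of size $1/2$ at zero and $1-F_\gamma(x)=G(x)/2$ for $x\ge0$, $1+\gamma x>0$. For this law $u=q(2/d)$ and $a=(d/2)^\gamma$. The total exceeds $u$ with probability $K/N$, and the standardized excess $(X-u)/a$ has density $g$.

Call a protocol \emph{short} if it has budget $\Bi/\log^cN$, or if it is one-round and has budget $\Bo/\log^cN$. Here $c$ is a sufficiently large constant depending only on $\gamma$. The laws constructed below depend on $N$ and on which of these two classes is considered, but not on the protocol.

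\begin{theorem}\label{lower}
Let $\gamma<1$ and assume (A2).
\begin{enumerate}[label=(\roman*)]
\item For all $\beta,\varepsilon>0$ there are laws $P_0$ and $P_1$ of the share vector with the following properties. Under $P_0$ the total has law $F_\gamma$. Under $P_1$ it also exceeds $u$ with probability $K/N$, and its excess is exactly generalized Pareto with index $\gamma+\beta/\sqrt K$. For every sequence of short protocols, the total variation distance between the two laws of $(\Pi,\Omega)$ has upper limit at most $\varepsilon$.
\item No sequence of short protocols has the oracle property at $F_\gamma$.
\end{enumerate}
\end{theorem}

Under both laws the oracle estimates the index with error $O_P(K^{-1/2})$. By part (i), under one of them, an estimator based on a short protocol errs by at least $\beta/(2\sqrt K)$ with probability at least $(1-\varepsilon)/2-o(1)$. This holds for every $\beta$, even if the machines know both laws.

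The theorem follows from a more general fact: every smooth local perturbation of the tail can be hidden, to any fixed accuracy.

\begin{prop}\label{hide}
Let $\gamma<1$, assume (A2), and fix $\eta>0$. Let $\psi$ be a smooth function with compact support in $\{y>0:1+\gamma y>0\}$ and $\int\psi g=0$. There are laws $P_0$ and $P'$ of the share vector, with totals distributed as $F_\gamma$ and $F'$, such that:
\begin{enumerate}[label=(\alph*)]
\item $N\chi^2(F',F_\gamma)=O(1)$;
\item $1-F'(u)=K/N$, and the standardized excess under $F'$ has density $g\,(1+\psi_N/\sqrt K)$, where $\sup|\psi_N-\psi|\le\eta$;
\item for every sequence of short protocols, the total variation distance between the two laws of $(\Pi,\Omega)$ tends to zero.
\end{enumerate}
\end{prop}

\section{Application}\label{sec:app}

Peaks-over-threshold estimators are functionals of $x(s)=X_{N-[Ks],N}$. The Pickands estimators of the index and the scale are
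\[
\widehat\gamma=\log_2\frac{x(1/4)-x(1/2)}{x(1/2)-x(1)},\qquad
\widehat a=\frac{\widehat\gamma\{x(1/2)-x(1)\}}{2^{\widehat\gamma}-1}.
\]
With $M_k=\int_0^1s^k\{x(s)-x(1)\}\dd s$, the probability weighted moment (PWM) estimators \citep{HW87} are
\[
\widehat\gamma=\frac{M_0-4M_1}{M_0-2M_1},\qquad\widehat a=\frac{2M_0M_1}{M_0-2M_1}.
\]
The Hill estimator is $\int_0^1\log\{x(s)/x(1)\}\dd s$. From a pair $(\widehat\gamma,\widehat a)$, one estimates the high quantile $U(dt_N)$ by $x(1)+\widehat a(t_N^{\widehat\gamma}-1)/\widehat\gamma$ and the endpoint by $x(1)-\widehat a/\widehat\gamma$.

The distributed versions use $\widehat x$ in place of $x$. Their integrals start at $1/K$ for PWM and at $K^{-3/4}$ for Hill.

\begin{corollary}
Assume (A1) and (A2), and use either protocol of Theorem~\ref{upper}. For the Pickands estimators, and for the PWM estimators if $\gamma<1/2$, the distributed and oracle versions differ by
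\begin{enumerate}[label=(\roman*)]
\item $o_P(K^{-1/2})$ for the index;
\item $o_P(aK^{-1/2})$ for the scale and, if $\gamma<0$, for the endpoint;
\item $o_P(aK^{-1/2}\int_1^{t_N}t^{\gamma-1}\log t\dd t)$ for the high quantile, if $t_N\to\infty$ and $\log t_N=o(\sqrt K)$.
\end{enumerate}
If $\gamma>0$, statement (i) also holds for the Hill estimator.
\end{corollary}

\begin{proof}
By \eqref{oracle}, $\widehat x-x=o_P(aK^{-1/2})$ at $s=1,1/2,1/4$. If $\gamma<1/2$, then $s^{-\bar\gamma-v}$ is integrable for small $v$. The part of $M_k$ below $1/K$ is $O_P(aK^{\gamma_+-1}\log K)$ by (F1). So the two versions of $M_k$ also differ by $o_P(aK^{-1/2})$. The estimators are smooth functions of these quantities, which gives (i) and (ii).

By (F3), both estimators of the index are $\sqrt K$-consistent. Hence $t_N^{\gamma'-\gamma}\to1$ in probability, uniformly over $\gamma'$ between them, and the mean value theorem gives (iii).

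If $\gamma>0$, both $x(s)$ and $\widehat x(s)$ equal $us^{-\gamma}\{1+o_P(1)\}$ uniformly on $[K^{-3/4},1]$. Their logarithms therefore differ by $o_P(K^{-1/2})s^{-1/2-v}$, which is integrable for small $v$. The omitted part of the oracle Hill estimator is $O_P(K^{-3/4}\log K)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The bounds match up to powers of $\log N$, which we have not optimized. They are worst case bounds over sharing rules that may vary with $N$, and particular dependence structures can be cheaper. Feedback from the centre is not charged, and the machines must agree on the labels of the events. Few bits do not by themselves give a formal privacy guarantee.

We do not treat $\gamma\ge1$, shares of both signs, or one-round protocols that know nothing about the size of $u$ and $a$.

\appendix

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition \ref{sum}}

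Put $\Lambda=500\log N$. Each machine truncates its share at $\tau$; call the result $z$. If $z\le\Delta/(2m)$, the machine is silent. Otherwise it takes the largest power of two
\[
\lambda\le\frac{\Delta^2}{\Lambda(\tau\wedge mz)}.
\]
It rounds $z$ at random and without bias to a neighbouring multiple of $\lambda$, and sends the result unless it is zero. The centre returns the sum of the messages, truncated at $\tau$.

A machine speaks with probability at most $z/\lambda\le2\Lambda z(\tau\wedge mx)/\Delta^2$, which gives \eqref{cost}. Every message is at most $2\tau$ and is a multiple of the smallest possible $\lambda$. It therefore takes at most $4\Lambda\tau^2/\Delta^2$ values.

Let $x'$ be the sum of those $z$ that exceed $\Delta/(2m)$. Then $|x'\wedge\tau-x\wedge\tau|\le\Delta/2$. The rounding errors are independent and bounded by $2\Delta/\Lambda$. Their variances add up to at most
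\[
\sum z\lambda\le\frac{\Delta^2}{\Lambda}\sum\Big(\frac z\tau+\frac1m\Big)\le\frac{\Delta^2}{\Lambda}\Big(1+\frac{x'}\tau\Big).
\]
By Bernstein's inequality, with probability at least $1-2N^{-3}$ the sum of the messages is within $\Delta(1+x'/\tau)/8$ of $x'$. If $x'\le2\tau$, this error is below $\Delta/2$. If $x'>2\tau$, the sum exceeds $\tau$ and the output is exact. \qed

\medskip
Both protocols involve $\preceq N$ calls of $\Sum$. From now on we work on the event, of probability tending to one, that every call attains its stated accuracy.

\subsection{Proof of Proposition \ref{ramp}}

Condition on everything except the $\xi_{i,\ell}$. For $x\le\tau-w$ we have $\phi_x(X_i)=\phi_x(X_i\wedge\tau)$. Only events with $X_i\ge u+aq(3/2)-\Delta$ contribute to $\widehat R(x)$ or $R(x)$. By (F2), with probability tending to one there are fewer than $2K$ of them.

The conditional mean of $\widehat R(x)$ is $K^{-1}\sum_i\phi_x(\widetilde X_{i,L})$. It differs from $R(x)$ by at most $2\cdot2^{-L}\Delta/w\le2K^{-1/2}\log^{-3/4}N$. Moreover,
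\[
|\phi_x(\widetilde X_{i,\ell})-\phi_x(\widetilde X_{i,\ell-1})|\le3\cdot2^{-\ell}\Delta/w,
\]
and for each $i$ these differences vanish at all but three grid points. The conditional variances of $\sqrt K\widehat R(x)$, summed over the grid points in question, are therefore at most $54L\Delta^2/w^2=O(\log^{-1/2}N)$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{upper}(ii)}

\emph{Accuracy.} Change units so that $u=0$ and $a=1$, and put $\vartheta_0=(\gamma,0,1)$. The mesh of the grid is now $w=O(\log^{-1/4}N)$. In probability, $x_k\to q(2^{1-k})$ and $\widetilde\vartheta\to\vartheta_0$.

Near $\vartheta_0$, the map $\vartheta\mapsto(R_\vartheta(x_k))_{k\le3}$ converges in $C^1$, in probability, to the map $\vartheta\mapsto(G_\vartheta\{q(2^{1-k})\})_{k\le3}$. Up to a nonsingular diagonal factor, the derivative of the limit at $\vartheta_0$ is that of $\vartheta\mapsto(q_\vartheta(2^{1-k}))_{k\le3}$. This derivative is invertible, because Pickands' formulas give a smooth inverse. By (F2) and Proposition~\ref{ramp}, $\widehat R(x_k)-R_{\vartheta_0}(x_k)=O_P(K^{-1/2})$. By the inverse function theorem, with probability tending to one the equations have exactly one solution in a fixed neighbourhood of $\vartheta_0$, and
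\[
\widehat\vartheta-\vartheta_0=O_P(K^{-1/2}).
\]

Since $\tau\asymp u\log N$ in the original units, Proposition~\ref{ramp} covers all $z_s$ with $\epsilon_N\le s\le1$. Fix $\epsilon>0$. The process $\sqrt K(Y_N-G_{\widehat\vartheta})$ is asymptotically equicontinuous on compact sets. Hence, uniformly on $[\epsilon,1]$,
\[
\widehat R(z_s)-R_{\widehat\vartheta}(z_s)=Y_N(q(s))-G_{\widehat\vartheta}(q(s))+o_P(K^{-1/2}).
\]
On the same interval, Taylor's formula gives
\[
q_{\widehat\vartheta}(s)-q(s)=s^{-\gamma-1}\{G_{\widehat\vartheta}(q(s))-s\}+O_P(K^{-1}).
\]
Also $-q'_{\widehat\vartheta}(s)=s^{-\gamma-1}\{1+o_P(1)\}$ uniformly on $[\epsilon_N,1]$. Substituting in \eqref{xhat} and comparing with (F3), we obtain
\begin{equation}\label{compact}
\sup_{\epsilon\le s\le1}\sqrt K|\widehat x(s)-Q_N(s)|=o_P(1).
\end{equation}

It remains to treat small $s$. Uniformly on $[1/K,1]$,
\[
\sqrt K|q_{\widehat\vartheta}(s)-q(s)|=O_P(1)s^{-\gamma_+-v/2}.
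\]
Both $w$ and $K^{-1/2}$ are smaller than every power of $\epsilon_N$. So $G(t)/s\to1$ in probability, uniformly over $\epsilon_N\le s\le1$ and $t\in[z_s,z_s+w]$. For such $t$, (F2) and differentiation in $\vartheta$ give
\[
\sqrt K|Y_N(t)-G_{\widehat\vartheta}(t)|=O_P(1)\big(s^{1/2-v/2}+s^{1+\gamma-\gamma_+-v/2}\big).
\]
The error in Proposition~\ref{ramp} is also smaller than every power of $\epsilon_N$. Since $\gamma_+\le\bar\gamma$ and $\gamma+1/2\le\bar\gamma$, it follows that
\[
\sup_{1/K\le s\le1}s^{\bar\gamma+v/2}\sqrt K|\widehat x(s)-q(s)|=O_P(1).
\]
Together with (F3), this bounds the part of the supremum in \eqref{oracle} over $s\le\epsilon$ by $\epsilon^{v/2}O_P(1)$, where the last factor does not depend on $\epsilon$. Use \eqref{compact} and let $\epsilon\downarrow0$.

\emph{Cost.} Level $\ell$ is sent with probability $O(4^{-\ell})$, and $2^L\le2\sqrt K$. By \eqref{cost}, the expected number of bits for an event with total $x$ is
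\begin{equation}\label{percost}
\preceq\min\left\{m,\frac{x(\tau\wedge mx)}{\Delta^2}\right\}\one\left\{x>\frac{\Delta}{4m\sqrt K}\right\}.
\end{equation}
If $\gamma\le0$, the mean of \eqref{percost} is $\preceq m\wedge d^{-2\gamma}$.

If $\gamma>0$, both $\tau$ and $\Delta$ equal $u\asymp d^\gamma$ up to logarithms. For $m\ge u$ the mean is $\preceq1/u$, because $EX<\infty$. For $m<u$, (F1) bounds it, up to logarithms, by
\begin{align*}
u^{-2}E\{X(u\wedge mX)\}&\preceq u^{-2}m(u/m)^{2-1/\gamma}&&\text{if }\gamma\ge1/2,\\
u^{-2}mE[X^2;X>\Delta/(4m\sqrt K)]&\preceq u^{-2}m\{1\vee u/(m\sqrt K)\}^{2-1/\gamma}&&\text{if }\gamma<1/2.
\end{align*}
Multiply by $N$, noting that $N\asymp Ku^{1/\gamma}$ when $\gamma>0$. In every case the expected cost is $\preceq\Bo$. Markov's inequality, with one more factor $\log N$, finishes the proof. \qed

\subsection{Proof of Theorem \ref{upper}(i)}

Write $X_{(k)}$ for the $k$th largest total. Put $y=X_{(2K)}$ and $\Gamma=y-X_{(4K+1)}$. By (F1) and (F2), with probability tending to one, $y\le N$, $y\asymp u$, $\Gamma\asymp a$, and $y$ and $X_{(5K)}$ are $u+O(a)$. We work on this event. The loops below are cut off after $\log^3N$ steps, which has no effect on it.

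\emph{Step 1: initial candidates.} If $m>\log N$, all events are candidates. Otherwise we use a variant of the threshold algorithm of \citet{FLN03}. For $t=N(1-1/\log N)^k$, $k=0,1,\dots$, each machine names the events in which its share exceeds $t/m$. Then $\Sum(2t,t/\log N)$ is applied to the named events. We stop when at least $5K$ outputs exceed $t(1+1/\log N)$, and the named events become the candidates.

Every event with total above $t$ is named, so the candidates include the $5K$ largest totals. The loop stops at the latest when $t(1+2/\log N)<X_{(5K)}$. Hence $t\ge(1-3/\log N)X_{(5K)}$ throughout. A named event has total above $t/m$. By (F1), the number of named events is $O_P(Km^{1/\gamma})$ if $\gamma>0$ and $O_P(Nd^{-1/m})$ if $\gamma=0$. It is at most $N$ if $\gamma<0$. As $m\le\log N$, this step costs $\preceq\Bi$.

\emph{Step 2: elimination.} Put $\Delta_k=2^{-k}N$ and $\tau_0=N$. At stage $k$, apply $\Sum(\tau_k,\Delta_k)$ to every candidate, and let $\widetilde y_k$ be the $2K$th largest output. Keep the candidates whose output is at least $\widetilde y_k-3\Delta_k$. Stop if at most $4K$ remain. Otherwise continue with $\tau_{k+1}=\widetilde y_k+2\Delta_k$.

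Induction on $k$ gives the following statements:
\begin{itemize}
\item $y\vee\Delta_k\le\tau_k\le y+6\Delta_k$ and $|\widetilde y_k-y|\le\Delta_k$;
\item every initial candidate with total at least $y-\Delta_k$ is kept at stage $k$;
\item every event kept at stage $k$ has total at least $y-5\Delta_k$.
\end{itemize}
So the loop continues while $\Delta_k\ge\Gamma$, and stops once $5\Delta_k<\Gamma$. At the last stage $\Gamma/10\le\Delta_k<\Gamma$. Thus $a_*=\Delta_k\asymp a$ and $u_*=\tau_k\asymp u$.

There are $O(\log N)$ stages. By \eqref{cost}, the conditional expected cost of stage $k$ is
\begin{equation}\label{stage}
\preceq\sum_i\min\left\{m,\frac{X_i(y+6\Delta_k)}{\Delta_k^2}\right\}\one\left\{X_i\ge y-10\Delta_k,\ X_i>\frac{\Delta_k}{2m}\right\},
\end{equation}
where the sum is over the initial candidates. We bound it in three cases.

If $\gamma>0$, then $\Delta_k\ge cu$ for a constant $c>0$. The sum is at most a constant times $u^{-1}\sum_iX_i\one\{X_i>cu/(2m)\}$. By (F1), this has mean $O\{Nu^{-1}(1\vee u/m)^{1-1/\gamma}\}=O(\Bi)$.

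If $\gamma=0$, then $\max_iX_i=O_P(\log N)$, so each term is $\preceq1$. The number of terms is $O_P(Nd^{-1/m})$. For $m>\log N$ this holds because $d^{-1/m}\ge1/e$.

If $\gamma<0$, a stage with $\Delta_k\ge1$ costs $\preceq N$. At any other stage, only totals within $O(\Delta_k)$ of $x^*$ contribute, and the expected cost is
\[
\preceq N\Delta_k^{-1/\gamma}(m\wedge\Delta_k^{-2}),\qquad cd^\gamma\le\Delta_k\le1.
\]
This is at most $N$ if $\gamma\ge-1/2$. If $\gamma<-1/2$, it is largest at $\Delta_k\asymp m^{-1/2}\vee d^\gamma$, where it is of order $\Bi$.

\emph{Step 3: estimation.} Run the one-round protocol on the remaining events with these $u_*$ and $a_*$. The $2K$ largest totals remain, and the discarded events would contribute nothing to the quantities used in \eqref{xhat}. It does not matter that $u_*$ and $a_*$ are random. The proof of Proposition~\ref{ramp} conditions on them, and all other bounds are uniform in the grid. So \eqref{oracle} holds.

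By \eqref{percost}, this step costs $\preceq\sum_{k\le4K}X_{(k)}/u=O_P(K)$ if $\gamma>0$. It costs $\preceq K(m\wedge d^{-2\gamma})$ if $\gamma\le0$. Both $K$ and, for $\gamma\le0$, $K(m\wedge d^{-2\gamma})$ are at most $\Bi$. Markov's inequality completes the proof. \qed

\section{Proofs for Section \ref{sec:lower}}

Let $h^2(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, so that $h^2\le\TV\le\sqrt2h$. Mutual information is denoted by $I$. We use two properties of a protocol with budget $B$. First, there are at most $N^{O(B)}$ transcripts, so $\Pi$ has entropy $O(B\log N)$. Second, given $\Omega$, the probability of a transcript is a product of $m$ factors, each depending on the data of one machine. This follows by grouping the turns by machine.

\subsection{Hiding one event}

A \emph{product channel} assigns to a vector $w$ a law $\Pi_w(\pi)=\prod_jf_j(\pi,w_j)$ on a finite set. Write $\Pi_\nu=\int\Pi_w\dd\nu(w)$. Let $W\sim\mu$ have independent coordinates given an auxiliary variable $J$, which may be constant. We say that $\mu$ \emph{hides} a finite family $\mathcal N$ of laws \emph{with constants} $(\kappa,\epsilon)$ if every product channel satisfies
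\[
\max_{\nu,\nu'\in\mathcal N}h^2(\Pi_\nu,\Pi_{\nu'})\le\epsilon+I(\Pi;W\mid J)/\kappa.
\]

The first lemma is due to \citet{Jayram09}. We include the short proof.

\begin{lemma}\label{sparse}
Let $J$ be uniform on $\{1,\dots,M\}$. Given $J$, let $W$ equal $0$ or the unit vector $e_J$, with probability $1/2$ each. The law of $W$ hides the point masses on $\{0,1\}^M$ with constants $(1/(32M),0)$.
\end{lemma}

\begin{proof}
Identify binary vectors with sets. For disjoint sets $T$ and $T'$ we have $\Pi_T\Pi_{T'}=\Pi_0\Pi_{T\cup T'}$, and hence $h(\Pi_T,\Pi_{T'})=h(\Pi_0,\Pi_{T\cup T'})$.

Fix a set $T_0$. By adding coordinates that the channel ignores, assume that $|T_0|=2^n$. Let $H(s)$ be the average of $h^2(\Pi_0,\Pi_T)$ over subsets $T\subseteq T_0$ of size $s$. Euclidean vectors satisfy $\sum_{1\le i<j\le k}|v_i-v_j|^2\le k\sum_{i=1}^k|v_i-v_0|^2$. Apply this with $v_0=\sqrt{\Pi_0}$ and $v_i=\sqrt{\Pi_{T_i}}$, where the $T_i$ form a random partition of $T_0$ into $k=2^n/s$ blocks of size $s$. We get $H(2s)\le2H(s)/(1-1/k)$. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$,
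\[
h^2(\Pi_0,\Pi_{T_0})\le4\sum_{j\le M}h^2(\Pi_0,\Pi_{e_j}).
\]
Pinsker's inequality, applied to the posterior law of $W$, gives $I(\Pi;W\mid J=j)\ge h^2(\Pi_0,\Pi_{e_j})/2$. So the right side above is at most $8M\,I(\Pi;W\mid J)$. Now use the triangle inequality.
\end{proof}

The second lemma is the tool for bounded losses.

\begin{lemma}\label{dense}
Let $M\ge\log^4N$, let $\mu$ be uniform on $[-1,1]^M$, and let $\nu_b$ be $\mu$ conditioned on $\sum_jW_j=b$. Let $\mathcal N$ consist of $\mu$ and finitely many $\nu_b$ with $0\le b\le10\sqrt{M\log N}$. Then $\mu$ hides $\mathcal N$ with constants $(M/\log^3N,o(1))$. With the same constants, $\mu\otimes\mu$ hides the products of two members of $\mathcal N$.
\end{lemma}

\begin{proof}
Put $I=I(\Pi;W)$. As $h^2\le1$, it suffices to prove that $\TV(\Pi_{\nu_b},\Pi_\mu)\to0$ along any sequence of channels and values of $b$ with $I\le M/\log^3N$.

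Under $\mu$, the coordinates are independent given $\Pi=\pi$, with densities $p_j\propto f_j(\pi,\cdot)$. Let $p$ be the uniform density on $[-1,1]$. Then
\begin{equation}\label{LR}
\frac{\Pi_{\nu_b}(\pi)}{\Pi_\mu(\pi)}=\frac{(p_1*\dots*p_M)(b)}{p^{*M}(b)}.
\end{equation}
The total variation distance is the $\Pi_\mu$-mean of the positive part of one minus this ratio. It is therefore enough to show that the ratio is at least $1-o(1)$ with $\Pi_\mu$-probability tending to one.

Put $t_j=\int|p_j-p|$ and $\bar w_j=\int wp_j(w)\dd w$, so that $|\bar w_j|\le t_j$. Pinsker's inequality gives $E\sum_jt_j^2\le2I$. For $j\ne k$, posterior independence gives $E\bar w_j\bar w_k=EW_jW_k=0$. Hence $E(\sum_j\bar w_j)^2\le2I$. With probability tending to one, therefore,
\begin{equation}\label{good}
\sum_jt_j\le\frac M{\log^{5/4}N},\qquad\Big|\sum_j\bar w_j\Big|\le\frac{\sqrt M}{\log N}.
\end{equation}
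Fix a transcript that satisfies \eqref{good}.

Choose $\theta$ so that the density proportional to $e^{\theta w}p(w)$ has mean $b/M$. Then $\theta=O(\sqrt{\log N/M})=o(1)$. Denote the tilted densities by $p^\theta$ and $p_j^\theta$. Expanding $e^{\theta w}$ and using \eqref{good}, we find
\[
\sum_j\log\frac{\int e^{\theta w}p_j}{\int e^{\theta w}p}=\theta\sum_j\bar w_j+O\Big(\theta^2\sum_jt_j\Big)=o(1).
\]
So tilting all densities changes \eqref{LR} by a factor $1+o(1)$. The density $p_j^\theta$ has mean $b/M+\bar w_j+O(\theta t_j)$ and variance $1/3+O(t_j+\theta)$. Let $\Sigma$ be the sum of independent variables with these densities. By \eqref{good}, it has mean $b+o(\sqrt M)$ and variance $M/3+o(M)$. The summands are bounded, so $(\Sigma-b)/\sqrt M$ converges in law to $N(0,1/3)$.

We turn this into a lower bound on the density of $\Sigma$. By \eqref{good}, $\int(p_j^\theta\wedge p)\ge1/2$ for at least $M/2$ indices. Each such $p_j^\theta$ is an equal mixture of two densities. The first is proportional to $p_j^\theta\wedge p$ and is bounded by one. Select the components by independent fair coins, and let $\mathcal E$ be the event that the first component is selected at least $M/8$ times. Then $P(\mathcal E)\to1$.

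If a density on $[-1,1]$ is bounded by one, the modulus of its characteristic function at $z$ is at most $\exp\{-c(z^2\wedge1)\}$, with an absolute constant $c>0$. The square of this modulus has integral at most $2\pi$. Hence $\Phi(z)=E[e^{\mathrm iz(\Sigma-b)};\mathcal E]$ satisfies
\[
|\Phi(z)|\le e^{-cMz^2/8}\quad(|z|\le1),\qquad\int_{|z|>1}|\Phi|\le2\pi e^{-c(M/8-2)}.
\]
Also $\Phi(z/\sqrt M)\to e^{-z^2/6}$. The convolutions of components that occur on $\mathcal E$ are continuous, so Fourier inversion applies at the point $b$. Dominated convergence gives
\[
\sqrt M\,(p_1^\theta*\dots*p_M^\theta)(b)\ge\frac1{2\pi}\int\Phi(z/\sqrt M)\dd z\longrightarrow\sqrt{\frac3{2\pi}}.
\]
The density $p^\theta$ is itself eventually bounded by one. The same argument without $\mathcal E$ shows that $\sqrt M(p^\theta)^{*M}(b)$ converges to the same limit. This proves the first claim.

For two groups of coordinates, averaging one group over $\mu$ leaves a product channel for the other, with no more information. The likelihood ratio of $\Pi_{\nu\otimes\nu'}$ to $\Pi_{\mu\otimes\mu}$ is the product of the two one-group ratios. The second claim follows from $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$.
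\end{proof}

\subsection{From one event to the sample}

Suppose that $\mu$ hides $\mathcal N$ with constants $(\kappa,\epsilon)$. Each event is independently a \emph{decoy} with probability $p_0$, \emph{special} with probability $p_1$, and a \emph{filler} otherwise. A filler is held entirely by one machine. Every event has a mark $Z$, independent of its type.

In decoy and special events, the share of machine $j$ is a function of $(Z,W_j)$, and this function is the same for both types. Machines without a coordinate of $W$ hold zero, unless stated otherwise. In a decoy, $W\sim\mu$ independently of $Z$. In a special event, $W$ is drawn from a member of $\mathcal N$ selected by random signs, in one of two ways.

\emph{Two signs.} The machines form two groups, with signs $S$ and $S'$ such that
\[
P(S=s,S'=s'\mid Z)=\{1+ss'r(Z)\}/4,\qquad s,s'\in\{-1,1\}.
\]
Given the signs and the mark, the two parts of $W$ are independent. The law of each part depends only on its own sign.

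\emph{One sign.} There is no mark, and machine $m$ has no coordinate of $W$. In a decoy, its share is independent of $(W,J)$. In a special event, its share is a function of a variable $V$, and a sign with
\[
P(S=s\mid V)=\{1+sr(V)\}/2,\qquad Er(V)=0,
\]
selects the law of $W$.

In both designs, $P'$ is the law just described and $P_0$ is the law with $r=0$. Put $\bar r=\sup|r|$, assume that $\bar r\le1/2$, and let
\[
\omega=\epsilon+\frac{B\log N}{Np_0\kappa}.
\]
The next lemma combines the direct sum method of \citet{BJKS04} with the argument of \citet{LCV17} and \citet{HLPS19} for testing a correlation.

\begin{lemma}\label{direct}
For a protocol with budget $B$, let $\KL$ be the Kullback--Leibler divergence of the law of $(\Pi,\Omega)$ under $P'$ from its law under $P_0$.
\begin{enumerate}[label=(\roman*)]
\item With two signs, $\KL=O\{Np_1\bar r^2(\bar r+\sqrt\omega)\}$.
\item With one sign and a one-round protocol, $\KL=O(Np_1\bar r^2\omega)$.
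\end{enumerate}
\end{lemma}

\begin{proof}
All expectations and informations refer to $P'$. In case (ii), let $\Pi$ stand for the transcript obtained by skipping the turns of machine $m$, with the same budget. The true transcript can be computed from this one, $\Omega$, and the data and private randomness of machine $m$.

Let $\mathcal G_k$ consist of the type and mark of event $k$, together with $J_k$ if it is a decoy and all its variables if it is not. Let $\mathcal G_{-i}$ consist of $\Omega$ and all $\mathcal G_k$ with $k\ne i$. Given $\mathcal G_{-i}$, the shares in the other events are independent across machines. So, given $(\mathcal G_{-i},Z_i)$, the map $W_i\mapsto\Pi$ is a product channel. It is the same channel whether event $i$ is a decoy or special.

Let $I_i$ be the value of $I(\Pi;W\mid J)$ for this channel under $\mu$. Let $h_i$ be the largest Hellinger distance between its outputs under members of $\mathcal N$. Given $\Omega$ and all $\mathcal G_k$, the vectors $W_i$ of the decoys are independent. By the chain rule, the sum of their conditional mutual informations with $\Pi$ is at most the entropy of $\Pi$. Thus $p_0\sum_iEI_i=O(B\log N)$, and the hiding property gives
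\begin{equation}\label{avg}
\frac1N\sum_{i=1}^NEh_i^2=O(\omega).
\end{equation}

Let $\mathcal F$ consist of $\Omega$, the types, the marks, the fillers and the $J_i$ of the decoys. In case (ii), include the shares of machine $m$ in the decoys. Its law is the same under $P_0$ and $P'$, so $\KL$ is at most the mean of the conditional divergence given $\mathcal F$. We now condition on $\mathcal F$. Sums and vectors run over the special events.

(i) The probability of a transcript given the signs is a function of $\mathbf S$ times a function of $\mathbf S'$. Hence $\mathbf S$ and $\mathbf S'$ are independent given $\Pi$ under $P_0$. The divergence between the two laws of $(\mathbf S,\mathbf S',\Pi)$ equals $I(\mathbf S;\mathbf S')$. Expand it by the chain rule, starting with $\Pi$. The conditional divergence of the transcripts is then at most
\begin{equation}\label{single}
I(\mathbf S;\mathbf S')-I(\mathbf S;\mathbf S'\mid\Pi)\le\sum_i\{I(S_i;S_i')-I(S_i;S_i'\mid T_i)\},
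\end{equation}
where $T_i=(\Pi,\mathbf S_{<i},\mathbf S'_{>i})$. The last inequality again follows from the chain rule.

Given $(\mathbf S_{<i},\mathbf S'_{>i})$, the three blocks $\mathbf S_{>i}$, $\mathbf S'_{<i}$ and $(S_i,S_i')$ are independent. Therefore
\[
P(T_i=t\mid S_i=s,S_i'=s')=c_t(1+x_ts)(1+y_ts')
\]
for some $c_t\ge0$ and $x_t,y_t\in[-1,1]$. With $r=r(Z_i)$, the covariance of the two signs given $T_i=t$ is
\[
\frac{r(1-x_t^2)(1-y_t^2)}{(1+rx_ty_t)^2}.
\]
By Pinsker's inequality, the mutual information of two signs is at least half their squared covariance. Also $I(S_i;S_i')\le r^2/2+r^4$ and $P(T_i=t)\le2c_t$. So the $i$th term of \eqref{single} is at most a constant times
\[
\bar r^2\Big\{\bar r+\sum_tc_t(|x_t|+|y_t|)\Big\}.
\]
Each of $\sum_tc_t|x_t|$ and $\sum_tc_t|y_t|$ is at most the largest total variation distance between the four conditional laws of $T_i$. Revealing $\mathcal G_{-i}$, which is independent of $(S_i,S_i')$, can only increase these distances. They are therefore at most $\sqrt2E(h_i\mid\mathcal F)$. Take expectations, recall that $h_i$ is independent of the type of event $i$, and use \eqref{avg}.

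(ii) Under $P_0$, the vector $\mathbf V$ is independent of $\Pi$. Since $Er(V)=0$, each of them has the same law as under $P'$. The conditional divergence of the true transcripts is thus at most
\[
I(\mathbf V;\Pi)\le\sum_iI(V_i;\Pi\mid\mathcal G_{-i}).
\]
Given $(\Pi,\mathcal G_{-i})$, the law of $V_i$ has density $1+\bar S_i\,r$ with respect to its prior law, where $\bar S_i=E(S_i\mid\Pi,\mathcal G_{-i})$. Bounding the divergence by $\chi^2$, the $i$th term is at most $\bar r^2E\bar S_i^2$. If $\Pi_+$ and $\Pi_-$ are the outputs of the channel for the two signs, then
\[
E(\bar S_i^2\mid\mathcal G_{-i})=\sum_\pi\frac{(\Pi_+-\Pi_-)^2}{2(\Pi_++\Pi_-)}\le2h_i^2.
\]
The claim follows from \eqref{avg}.
\end{proof}

\subsection{Proof of Proposition \ref{hide}}

Choose $y_-<0<y_+$ such that $1+\gamma y>0$ on $[y_-,y_+]$ and $\psi$ is supported in $(0,y_+)$. Let $f$ be the density of $F_\gamma$ on $(0,\infty)$. Then $f(u+ay)=g(y)/(da)$, which is of order $1/(da)$ for $y$ in a neighbourhood of $[y_-,y_+]$. Write $\sigma$ for the signed measure $F'-F_\gamma$. Property (b) holds with $\psi_N=\psi$ if the density of $\sigma$ on $(u,\infty)$ is
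\[
\zeta(x)=\frac{\sqrt K}{Na}\,(\psi g)\Big(\frac{x-u}a\Big).
\]

In each construction $p_1=c_1/d$, so $Np_1\asymp K$. We check that, under $P_0$, the sub-probability law of the total on decoy and special events is at most $F_\gamma$. The law of the fillers is then chosen so that the total has exactly the law $F_\gamma$. The constant $c_1$ and the constant factor in $p_0$ are taken small enough for this. They may depend on $\gamma$, $\psi$ and $\eta$.

\medskip
\emph{Construction 1: two signs, any $\gamma<1$.} Use Lemma~\ref{sparse} with
\[
M=m\wedge\lceil d^\gamma\rceil\ \ (\gamma>0),\qquad M=m\wedge\lceil\log N\rceil\ \ (\gamma=0),\qquad M=2\ \ (\gamma<0).
\]
The mark consists of a variable $V$, uniform on $\mathcal I=[u,u+ay_+]$, and independent weights $\alpha_j$. If $\gamma\ge0$, then $\alpha_j=1/M$. If $\gamma<0$, then $\alpha_1=1-\alpha_2$ is uniform on $[1/3,2/3]$. Machine $j\le M$ holds $\alpha_jVW_j$.

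The first group consists of the first $[M/2]$ machines. The total weights $\alpha$ and $\alpha'$ of the groups lie in $[1/3,2/3]$. In a special event, the coordinates of $W$ in a group all equal $1$ if its sign is positive, and all equal $0$ otherwise.

A special total is $V$, $\alpha V$, $\alpha'V$ or $0$. Its law, multiplied by $p_1$, is at most $F_\gamma/2$ when $c_1$ is small. For $\gamma\ge0$ this uses that $f$ decreases. For $\gamma<0$ it uses that $\alpha V$ and $\alpha'V$ have bounded densities on a fixed compact subset of $(0,x^*)$. A decoy total is $0$ or $\alpha_JV$. Comparing the density of $\alpha_JV$ with $f$, we may take
\[
p_0\asymp M^{1/\gamma}/d\ \ (\gamma>0),\qquad p_0\asymp d^{-1/M}/M\ \ (\gamma=0),\qquad p_0\asymp1\ \ (\gamma<0).
\]

Let $r$ depend on $V$ only. Put $\zeta_0=p_1r/(4|\mathcal I|)$ on $\mathcal I$ and $\zeta_0=0$ elsewhere. The density of $\sigma$ at $x>u$ is
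\[
\zeta_0(x)-E\{\zeta_0(x/\alpha)/\alpha+\zeta_0(x/\alpha')/\alpha'\}.
\]
We require this to equal $\zeta$ on $\mathcal I$; above $\mathcal I$ both vanish. Since $1/\alpha,1/\alpha'\ge3/2$ and $(u+ay_+)/u$ is bounded, this equation determines $\zeta_0$ from right to left in a bounded number of steps. Hence $\sup|\zeta_0|=O(\sup|\zeta|)$ and $\bar r=O(K^{-1/2})$, and (b) holds.

The measure $|\sigma|$ is at most $\bar r$ times a measure of mass $p_1$ that is itself at most $F_\gamma$. So $\chi^2(F',F_\gamma)\le\bar r^2p_1$, which gives (a). By Lemma~\ref{direct}(i) and Pinsker's inequality, (c) holds whenever $B\log N=o(Np_0/M)$. For $\gamma\ge-1/2$ we have $\Bi\preceq Np_0/M$. For all $\gamma<0$ we have $N\preceq Np_0/M$.

\medskip
\emph{Construction 2: two signs, $\gamma<-1/2$.} Let $M=[(m/2)\wedge(d/\log N)^{-2\gamma}]$. If $M<\log^4N$, then $\Bi\preceq N$ and Construction~1 suffices. Otherwise use Lemma~\ref{dense} with two groups of $M$ machines. Put
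\[
b=10\sqrt{M\log N},\qquad\lambda=\frac{x^*}{8M},\qquad\delta=\lambda b\asymp\sqrt{\frac{\log N}M}.
\]
Then $\delta\to0$ and $\delta^{-1/\gamma}\ge c(\log N)/d$ for a constant $c>0$. In particular, $\delta/a\to\infty$.

The mark is $V$, uniform on $\mathcal I$. Machine $j\le2M$ holds $\lambda(1+W_j)$, and machine $1$ also holds $V-2\lambda M-2\delta\ge0$. If $\Sigma$ and $\Sigma'$ are the sums of the $W_j$ in the two groups, the total is
\[
V-\lambda(b-\Sigma)-\lambda(b-\Sigma').
\]
A positive sign selects $\nu_b$ for its group. A negative sign selects $\mu$, which is also the law of each group in a decoy.

In defining $P_0$ and $P'$, we condition every group drawn from $\mu$ on its sum lying in $[-b/2,b/2]$. By Hoeffding's inequality, removing this conditioning, with the law of the fillers kept fixed, changes the law of the whole sample by $o(1)$ in total variation. We may therefore ignore it when applying Lemma~\ref{direct}.

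If both signs are positive, the total is $V$. For all other special events and all decoys, it lies in $[V-3\delta,V-\delta/2]$ and has density $O\{1/(\lambda\sqrt M)\}=O(\sqrt{\log N}/\delta)$. This range is below $u$, at a distance of order $\delta$ from $x^*$, so $f\asymp\delta^{-1/\gamma-1}$ on it. We may thus take $p_0\asymp\delta^{-1/\gamma}/\sqrt{\log N}$. The special events in this range are also accommodated, because $p_1=o(p_0)$.

Take $r=4|\mathcal I|\zeta/p_1$. Then (a) and (b) follow as before. Property (c) holds whenever $B\log N=o(Np_0M/\log^3N)$. Finally, $\Bi\preceq NM^{1+1/(2\gamma)}\preceq Np_0M$.

This completes the proof for interactive protocols. It also covers one-round protocols for $\gamma\ge1/2$, where $\Bo=\Bi$.

\medskip
\emph{Construction 3: one sign, $\gamma<1/2$.} Fix a small $\eta'>0$, and let $V$ be uniform on $\mathcal I'=[u+ay_-,u+ay_+]$. We shall arrange that a special total is
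\[
V+\delta\one\{S=1\},\qquad\text{where }a\log N/\sqrt K\le\delta\le\eta'a.
\]
Its law, multiplied by $p_1$, is then at most $F_\gamma/2$ for small $c_1$ and $\eta'$.

Put $\varphi(y)=\int_y^\infty\psi g$ for $y\ge0$. This function vanishes near $0$. Extend it to $y<0$ by a smooth bump supported in $(y_-,0)$, chosen so that $\int\varphi=0$. Let
\[
r(x)=\frac{2|\mathcal I'|\sqrt K}{p_1\delta N}\,\varphi\Big(\frac{x-u}a\Big).
\]
Then $Er(V)=0$ and $\bar r=O\{a/(\delta\sqrt K)\}=o(1)$. Moreover,
\[
\sigma\{(x,\infty)\}=\frac{p_1}{2|\mathcal I'|}\int_{x-\delta}^xr(z)\dd z=\frac{\sqrt K}{N\delta}\int_{x-\delta}^x\varphi\Big(\frac{z-u}a\Big)\dd z.
\]
This vanishes at $x=u$ if $\eta'$ is small. Its derivative shows that $\sigma$ is supported in $\mathcal I'$, with density $\{-\varphi'(y)+O(\eta')\}\sqrt K/(Na)$ at $u+ay$. Since $-\varphi'=\psi g$ for $y\ge0$, properties (a) and (b) hold for small $\eta'$. By Lemma~\ref{direct}(ii), property (c) holds whenever
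\begin{equation}\label{final}
(a/\delta)^2\,\omega\to0.
\end{equation}
It remains to specify the shares.

If $0\le\gamma<1/2$, use Lemma~\ref{sparse} with
\[
M=(m-1)\wedge\lceil d^\gamma\rceil,\qquad\delta=\frac{aM}\Theta,\qquad\Theta=\frac{\lceil d^\gamma\rceil}{\eta'}\wedge\frac{M\sqrt K}{\log N}.
\]
Machine $j\le M$ holds $\delta W_j/M$. In a special event, all $W_j$ equal $\one\{S=1\}$ and machine $m$ holds $V$. In a decoy, the share of machine $m$ is uniform on $[0,\delta/M]$. The decoy total is then uniform on $[0,2a/\Theta]$, and $a/\Theta$ is bounded away from zero. We may take $p_0\asymp\Theta^{1/\gamma}/d$ if $\gamma>0$, and $p_0\asymp1$ if $\gamma=0$.

Here $\epsilon=0$, so \eqref{final} holds if $B\log N=o(Np_0M/\Theta^2)$. The quantity $Np_0M/\Theta^2$ is of order $KM\Theta^{1/\gamma-2}$ for $\gamma>0$ and of order $N$ for $\gamma=0$. In both cases $\Bo\preceq Np_0M/\Theta^2$.

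If $\gamma<0$, let $M=(m-1)\wedge[d^{-2\gamma}]$. If $M<\log^4N$, then $\Bo\preceq N$ and Construction~1 suffices. Otherwise use Lemma~\ref{dense} with one group, and put $\delta=\eta'a$ and $\lambda=\delta/\sqrt M$. Then $\lambda M=O(\eta')$, so $\lambda M\le x^*/8$ for small $\eta'$.

Machine $j\le M$ holds $\lambda(1+W_j)$. In a special event, $W\sim\nu_{\sqrt M}$ if $S=1$ and $W\sim\nu_0$ otherwise, and machine $m$ holds $V-\lambda M$. In a decoy, the share of machine $m$ is uniform on $[0,x^*/4]$. The decoy total has a bounded density on $[0,x^*/2]$, so we may take $p_0\asymp1$. Thus \eqref{final} holds if $B\log N=o(NM/\log^3N)$, and $NM\asymp\Bo$. \qed

\subsection{Proof of Theorem \ref{lower}}

(i) Put $\gamma_N=\gamma+\beta/\sqrt K$. Let $g_N$ be the density with survival function $G^{\gamma/\gamma_N}$ if $\gamma\ne0$, and $(1+\gamma_Ny)^{-1/\gamma_N}$ if $\gamma=0$. It is generalized Pareto with index $\gamma_N$ and has the same support as $g$. These families are differentiable in quadratic mean; for $\gamma\ne0$ the map $y\mapsto-\log G(y)$ turns the family into an exponential scale family. Hence
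\[
\sqrt K(\sqrt{g_N}-\sqrt g)\to\tfrac12\psi_*\sqrt g\quad\text{in }L^2
\]
for some $\psi_*\in L^2(g)$ with $\int\psi_*g=0$.

Choose $\psi$ as in Proposition~\ref{hide} with $\|\psi-\psi_*\|_{L^2(g)}\le\varepsilon/2$, and take $\eta=\varepsilon/2$. Obtain $P_1$ from $P'$ by replacing the density of the standardized excess by $g_N$. The law of the total below $u$ and the sharing rule are unchanged. Then
\[
Nh^2(P_1,P')=Kh^2\{g_N,\,g(1+\psi_N/\sqrt K)\}\le\varepsilon^2/8+o(1).
\]
The laws of the two samples are therefore within $\varepsilon/2+o(1)$ in total variation. Together with Proposition~\ref{hide}(c), this proves (i).

(ii) Suppose that a sequence of short protocols has the oracle property at $F_\gamma$. Let $\widehat\gamma$ be the Pickands estimator computed from $\widehat x(1/2)$, $\widehat x(1/4)$ and $\widehat x(1/8)$, and let $\widehat\gamma^{O}$ be its oracle version. Whenever the total has law $F_\gamma$, we have $\widehat\gamma-\widehat\gamma^O=o_P(K^{-1/2})$. By Proposition~\ref{hide}(a), the sample from $P'$ is contiguous to the sample with total $F_\gamma$ and the sharing rule of $P'$. So the same relation holds under $P'$.

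Under both $P_0$ and $P_1$, with probability tending to one, $\widehat\gamma^O$ uses only exceedances of $u$. Its error, multiplied by $\sqrt K$, has a normal limit that does not depend on $\beta$. Take $\varepsilon=1/10$ and $\beta$ large. The event $\{\widehat\gamma>\gamma+\beta/(2\sqrt K)\}$ then eventually has probability below $1/4$ under $P_0$ and above $3/4$ under $P'$. This contradicts Proposition~\ref{hide}(c). \qed

\end{document}
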